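# Optimal Pinning at Small Budgets Is Chaotic on Random Regular Networks and Stable on Random Scale-Free Networks of Minimum Degree Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal pinning control selects a prescribed number of driver nodes to maximize the smallest eigenvalue of the grounded Laplacian. Using a mean-field approximation and small examples, Liu, Fan, Pan and Lü proposed that the optimal set depends chaotically on its size. We prove that such chaos occurs in sparse random networks themselves, without that approximation. On a random regular network of any fixed degree $d\ge3$, for all budgets up to a small fraction of the network, optimal sets whose sizes differ by a factor $1+\varepsilon$ are almost disjoint. Between any two such budgets there is a step at which one extra driver replaces almost the whole set. We also determine the optimal eigenvalue to second order in the pinned fraction. Scale-free configuration networks with finite mean degree and minimum degree three behave in the opposite way. At small pinned fractions, every optimal set nearly coincides with a prefix of one ranking, information centrality.

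**Index Terms.** Pinning control, grounded Laplacian, chaotic dependence, quenched networks, overlap gap.

## I. Introduction

A network of coupled dynamical units can be steered to a common trajectory by controlling only a few of them. The standard measure of such a pinning scheme is the smallest eigenvalue of the Laplacian after the rows and columns of the driver nodes have been deleted [2]. Maximizing it is NP-hard [3], so drivers are usually taken from a centrality ranking or added greedily. Both practices assume that a good set can be obtained by enlarging a smaller one.

Liu, Fan, Pan and Lü [1] challenged this assumption. They reported *chaotic dependence*, in which a marginal change of the budget abruptly reorganizes the optimal set, and they attributed it to degree heterogeneity. Their analysis is annealed: it replaces the adjacency matrix by its expectation. Their evidence about true optima comes from enumeration on 30 nodes, and they leave a theory of quenched networks, whose edges are actually drawn, to future work.

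Existing quenched results concern the size of the eigenvalue. Pirani and Sundaram [4] showed that one driver in a random regular network of large degree $d$ on $N$ nodes gives $\Theta(d/N)$. The leading constant can be anticipated from the hitting-time estimates of Cooper and Frieze [5]. In spin glasses, chaos under changes of external parameters is a classical prediction [8], and chaos under resampling of the disorder has been proved [9], [10]. In the pinning problem the network stays fixed and only the budget changes. We know of no earlier theorem on how the optimal drivers of a sparse random network respond.

Here we prove chaotic dependence on random regular networks of every fixed degree $d\ge3$. The result holds simultaneously for all budgets from one node to a small fraction of the network. The annealed approximation cannot detect it, because on a regular network it gives all sets of equal size the same value. As a consequence, no ranking, however it is computed, recovers a substantial part of an optimal set at more than a small share of these budgets.

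We then consider the scale-free degree distributions of [1], restricted to degrees at least three and finite mean. At small pinned fractions, heterogeneity removes the chaos. Almost all optimal drivers are selected by information centrality [6], which Fitch and Leonard [7] had connected to leader selection under a different, noise-based objective.

The proof of chaos establishes an overlap gap, a notion developed by Gamarnik and Sudan [11]. Our computation for two sets parallels the Gaussian one in [12], and following an overlap along a path of instances is an idea used in [13]. The combination of a second moment with concentration goes back to Frieze [14]. The new work is to obtain these estimates for an eigenvalue at fixed degree, where drivers interact over distances that diverge as the pinned fraction decreases.

Section II states the results and derives the chaos theorem from four propositions. Section III treats scale-free networks. Sections IV and V discuss scope and open questions, and the Appendix contains the probabilistic estimates.

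## II. Theoretical Results

### A. Preliminaries and Problem Formulation

Let $G$ be a network on $N$ nodes with adjacency matrix $A$ and Laplacian $L$. For a pinning set $S$, let $\lambda(S)$ be the smallest eigenvalue of $L$ with the rows and columns of $S$ deleted. Put
$$\lambda_s^*=\max_{|S|=s}\lambda(S).$$
A set of size $s$ is *$\eta$-optimal* if $\lambda(S)\ge(1-\eta s/N)\lambda_s^*$. Allowing this tolerance shows that the results do not come from tie-breaking.

In the *configuration model*, node $v$ has $d_v$ half-edges, and all half-edges are paired uniformly at random. If every degree equals $d$, the result is simple with probability bounded below, and it is then a uniform $d$-regular graph. Statements that hold with high probability (w.h.p., as $N\to\infty$) therefore transfer to the uniform graph.

Write $b=d-1$, $n_0=1$ and $n_r=db^{r-1}$ for $r\ge1$. For $0<p<1$ define
$$\sigma(p)=\sum_{r\ge1}\big(1-e^{-\beta b^{-r}}\big),$$
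where $\beta>0$ solves
$$\sum_{r\ge1}n_r\big[1-(1+\beta b^{-r})e^{-\beta b^{-r}}\big]=\frac{2\ln(1/p)}{p}.$$
As $p\to0$, $\sigma(p)=\log_b\big(p^{-1}\ln(1/p)\big)+O(1)$.

### B. Chaos and Stability of the Optimal Set

**Theorem 1 (Chaotic dependence).** *Fix $d\ge3$ and $\varepsilon\in(0,1)$. There are $p_0,\eta>0$ such that w.h.p. the random $d$-regular graph has the following properties, for every choice of $\eta$-optimal sets $S_s$ of sizes $1\le s\le p_0N$.*

*(i) **Loss of overlap.** If $(1+\varepsilon)t\le t'\le p_0N$, then $|S_t\cap S_{t'}|\le\varepsilon t'$.*

*(ii) **Single-step reorganization.** For all such $t,t'$ there is $s$ with $t\le s<t'$ and $|S_s\cap S_{s+1}|\le\varepsilon s$.*

*(iii) **Optimal value.** For all $1\le s\le p_0N$, with $p_s=s/N$,*
$$\left|\lambda_s^*-\frac{d(d-2)}{d-1}\,p_s\left[1+\frac{d\,p_s}{d-1}\Big(\sigma(p_s)-\frac1{d-2}\Big)\right]\right|\le\varepsilon p_s^2 .$$

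In [1], chaos is measured by the Hamming distance between consecutive optimal sets. Part (ii) says that this distance comes close to its largest possible value, $2s+1$, in every window of relative width $\varepsilon$.

**Corollary 1.** *Consider the random $d$-regular graph with $d\ge3$ fixed.*

*(a) For every fixed $k$, w.h.p. any two optimal sets of different sizes at most $k$ are disjoint.*

*(b) For every $\varepsilon>0$ there are $t_0$ and $p_0>0$ such that the following holds w.h.p. for every ordering of the nodes and every $t_0\le t\le p_0N/2$. There are at most $\varepsilon t$ budgets $s\in[t,2t]$ for which the first $s$ nodes include at least $\varepsilon s$ members of some optimal set of size $s$.*

*Proof.* For (a), use Theorem 1(i) with $\varepsilon<1/k$.

If (b) fails, put $k=\lceil4/\varepsilon\rceil$ and choose $k$ such budgets spaced at least $\varepsilon t/(2k)$ apart. By Theorem 1(i) with a smaller tolerance, the corresponding optimal sets meet pairwise in at most $2t/k^2$ nodes. The first $2t$ nodes then contain at least $k\varepsilon t-t\ge3t$ distinct nodes, which is impossible. ∎

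For heterogeneous networks, draw the degrees independently from
$$\mathbb P(d_v=k)\propto(k+k_{\rm sat})^{-\gamma}e^{-k/k_{\rm cut}},\qquad k\ge3,\tag{1}$$
adding one half-edge if their sum is odd. Here $k_{\rm sat}\ge0$, and either $k_{\rm cut}<\infty$, or $k_{\rm cut}=\infty$ and $\gamma>2$.

Let $L^+$ be the pseudoinverse of $L$, put $\kappa_v=1/L^+_{vv}$, and let $\mathcal T_s$ be the first $s$ nodes in order of decreasing $\kappa_v$. The mean effective resistance from $v$ is $L^+_{vv}+\operatorname{tr}L^+/N$, so this is the ranking by information centrality.

**Theorem 2 (Stability).** *Consider the configuration model with degrees (1). For every $\varepsilon>0$ there is $p_0>0$ such that, for each fixed $p_1\in(0,p_0)$, the following holds w.h.p. Every optimal set $S$ of any size $s\in[p_1N,p_0N]$ satisfies*
$$|S\cap\mathcal T_s|\ge(1-\varepsilon)s,\qquad\left|\frac{N\lambda(S)}{\sum_{v\in\mathcal T_s}\kappa_v}-1\right|\le\varepsilon .$$
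*If $k_{\rm cut}<\infty$, then any set of $s$ highest-degree nodes contains at most $\varepsilon s$ members of $S$.*

In particular, optimal sets of sizes $s\le s'$ in this range satisfy $|S\setminus S'|\le2\varepsilon s'$. The rest of this section proves Theorem 1.

### C. Some Useful Properties

#### 1) A variational identity

For $\lambda$ below the spectral gap of $L$, let $\Gamma_\lambda$ act as $(L-\lambda)^{-1}$ on vectors of zero sum and as zero on constants. It is positive semidefinite.

**Lemma 1.** *If $G$ is connected and $\lambda=\lambda(S)$ is below the spectral gap, then*
$$\frac1{N\lambda}=\min\Big\{w^\top\Gamma_\lambda w:\ \operatorname{supp}w\subseteq S,\ \sum_vw_v=1\Big\},$$
*and the minimum is attained at a nonnegative vector.*

*Proof.* Let $f\ge0$ be a grounded eigenvector, extended by zero and scaled to have mean one. The vector $w_0=-(L-\lambda)f$ is nonnegative, is supported on $S$, and has sum $N\lambda$. Also $f=\mathbf1-\Gamma_\lambda w_0$, so $\Gamma_\lambda w_0=1$ on $S$. For any feasible $w$, Cauchy–Schwarz gives
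$$1=(w^\top\Gamma_\lambda w_0)^2\le(w^\top\Gamma_\lambda w)N\lambda,$$
with equality at $w=w_0/(N\lambda)$. ∎

#### 2) Scales and energies

Fix $K\ge4$. A *scale* is a power of two $c\le p_0N$, and sizes $s\in[c/2,Kc]$ are *admissible* at that scale. Set $p=c/N$, $\ell=\ln(1/p)$, $j=\lceil\sqrt\ell\rceil$ and
$$R_0=2\lceil0.25\log_b(1/p)\rceil,\quad R_1=2\lceil0.9\log_b(1/p)\rceil,\quad R_2=2\lceil5\log_b(1/p)\rceil.$$

Constants $C$ depend only on $d$ and $K$. The symbol $\delta$ denotes any quantity of absolute value at most $C'e^{-a\sqrt\ell}$, where $C',a>0$ may also depend on fixed tolerances. Thus $\delta\ell^C$, $b^{-j/16}$ and $p^{0.1}b^{Cj}$ are all of the form $\delta$. Both $C$ and $\delta$ may change from line to line. We always take $p_0$ small enough.

In this section and the Appendix, all walks are nonbacktracking. Let $A_r(u,v)$ count the walks of length $r$ from $u$ to $v$. Then $X_r(S)=\frac12\mathbf1_S^\top A_r\mathbf1_S$ counts, up to reversal, the walks of length $r\ge1$ with both ends in $S$. Call $S$ *separated* if $X_r(S)=0$ for $1\le r\le R_0$. Define the short-range, long-range and total energies
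$$H(S)=\sum_{r=1}^{R_1}b^{-r}X_r(S),\qquad T(S)=\sum_{r=R_1+1}^{R_2}b^{-r}X_r(S),\qquad E=H+T.$$

Put $\nu_s=s^2/(2N)$ and
$$\Lambda(\beta)=\sum_{r=1}^{R_1}n_r\big(1-e^{-\beta b^{-r}}\big),\qquad I(\beta)=\Lambda(\beta)-\beta\Lambda'(\beta).$$
For $2\le\beta\le b^{R_1}$, summing geometric series gives
$$\Lambda\le C\beta\ell,\qquad\Lambda'\le C\ell,\qquad-\Lambda''\asymp1/\beta,\qquad I\asymp\beta.\tag{2}$$
Define $\beta_s\asymp\ell/p$ by $\nu_sI(\beta_s)=s\ell$, and let
$$H_s^*=\nu_s\Lambda'(\beta_s),\qquad T_s^*=\nu_s\frac db(R_2-R_1),\qquad E_s^*=H_s^*+T_s^*.$$
Since $d\Lambda'/d\ln I=-I/\beta=O(1)$, each of these three quantities changes by at most $Cp\ell$ when $s$ changes by one.

Finally, let $u(\lambda)$ be the smaller root of $bu+1/u=d-\lambda$, put $g=u/(1-u^2)$, and define the decreasing function
$$\Psi_s(\lambda)=\frac12\Big(\frac{s^2}{N\lambda g(\lambda)}-s\Big)+\nu_s\Big(1+\frac dbR_2\Big).$$
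Maximizing the eigenvalue turns out to be nearly the same as minimizing the energy.

**Proposition 1.** *Suppose that every eigenvalue of $A$ except the largest has modulus at most $b^{0.6}+b^{0.4}$. Let $S$ have admissible size $s$.*

*(a) $\Psi_s(\lambda(S))\le(1+\delta)E(S)+\delta cp$.*

*(b) If $\Psi_s(\lambda(S))\le Ccp\ell$, then $S$ has a separated subset $S^\circ$ with $|S^\circ|\ge(1-\delta)s$ and $E(S^\circ)\le\Psi_s(\lambda(S))+\delta cp$.*

*Proof.* Testing with the indicator of the free nodes gives $\lambda=\lambda(S)\le Cp$, so Lemma 1 applies. Let $J$ be the all-ones matrix. The recurrences $A_2=A^2-d\,\mathrm{Id}$ and $A_{r+1}=AA_r-bA_{r-1}$ for $r\ge2$ give
$$\|A_r-n_rJ/N\|\le Cb^{2r/3},\qquad\Gamma_\lambda=g(\lambda)\sum_{r\ge0}u^r(A_r-n_rJ/N).$$
The terms with $r>R_2$ have total norm $O(p^3)$. For $r\le R_2$ we have $1\le(ub)^r\le1+Cp\ell$.

Put $M=\sum_{r=1}^{R_2}u^rA_r$. If $w$ is supported on $S$ and has sum $s$, then $\|w\|^2=s+\|w-\mathbf1_S\|^2$. Lemma 1 therefore yields
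$$2\Psi_s(\lambda)=\min_w\big[(1+O(p^3))\|w-\mathbf1_S\|^2+w^\top Mw\big]+\delta cp,$$
where the minimum is over such $w$. Taking $w=\mathbf1_S$ proves (a).

For (b), take a nonnegative minimizer. Both terms in brackets are nonnegative, so both are at most $Ccp\ell$. Delete the at most $Ccp^{1/2}\ell$ nodes with $w_v<1-p^{1/4}$. The remaining set has energy at most $(1+\delta)w^\top Mw/2$. It therefore spans at most $Cb^{R_0}cp\ell\le Ccp^{1/2}\ell$ walks of length at most $R_0$. Delete one endpoint of each. ∎

#### 3) Structure of low-energy sets

The next three propositions concern the $d$-regular configuration model and are proved in the Appendix. Each holds w.h.p. simultaneously at all scales and admissible sizes, once $p_0$ is small enough for the stated tolerances.

**Proposition 2.** *Every separated set of size $s$ has $T(S)\ge(1-\delta)T_s^*$. For large $N$, the failure probability at any one scale is at most $N^{-1/10}$.*

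Only the short-range energy can thus be optimized. For separated sets $S,S'$, let $m(S,S')$ be the number of nodes of $S'$ within distance $2j$ of $S$. Separation implies $m(S,S')\le|S|$.

**Proposition 3.** *(a) For each $\eta>0$, every separated set of size $s$ has $H(S)\ge H_s^*-\eta cp$.*

*(b) For each $\varepsilon>0$ there is $\eta>0$ with the following property. If separated sets $S,S'$ of sizes $s,s'$ satisfy $H(S)\le H_s^*+\eta cp$ and $H(S')\le H_{s'}^*+\eta cp$, then*
$$m(S,S')\notin[\varepsilon s',(1-\varepsilon)s'].$$

Part (b) is the overlap gap. To apply it to optimal sets, we need to know that the bound in (a) is attained.

**Proposition 4.** *For each $\eta>0$ and every admissible $s$, some set of size $s$ has $E(S)\le E_s^*+\eta cp$.*

### D. Proof of Theorem 1

Take $K=\lceil4/\varepsilon\rceil$. Friedman's theorem [15] states that w.h.p. all nontrivial eigenvalues of the random $d$-regular graph have modulus at most $2\sqrt b+o(1)$. Hence Proposition 1 applies.

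Let $s\in[c,Kc]$. Propositions 4 and 1(a) bound $\Psi_s(\lambda_s^*)$ from above. Propositions 1(b), 2 and 3(a) bound it from below. Together they give
$$|\Psi_s(\lambda_s^*)-E_s^*|\le2\eta cp.\tag{3}$$
We have
$$\frac dbR_1-\Lambda'(\beta_s)=\frac db\sum_{r\le R_1}\big(1-e^{-\beta_sb^{-r}}\big),$$
and by (2) the last sum is $\sigma(p_s)+O(1/\ell)$. Rearranging (3),
$$\lambda_s^*g(\lambda_s^*)=p_s\Big[1+p_s\Big(1+\frac db\sigma(p_s)\Big)+O(\eta p)\Big].$$
Part (iii) follows by substituting
$$g(\lambda)=\frac b{b^2-1}\Big[1+\frac{(b^2+1)\lambda}{(b-1)(b^2-1)}+O(\lambda^2)\Big].$$

Replacing $\lambda_s^*$ by $\lambda(S_s)$ raises $\Psi_s$ by at most $C\eta cp$. By Propositions 1(b) and 2, each $S_s$ has a separated subset $S_s^\circ$ with
$$|S_s^\circ|\ge(1-\delta)s,\qquad H(S_s^\circ)\le H^*_{|S_s^\circ|}+C\eta cp.$$
Choose $\eta$ so small that Proposition 3(b) applies to these subsets with $\varepsilon_1=\varepsilon/10$.

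Given $t$, choose the scale with $c\le t<2c$. Call a budget $s\in[t,Kc]$ *near* if $m(S_t^\circ,S_s^\circ)>(1-\varepsilon_1)|S_s^\circ|$, and *far* if $m(S_t^\circ,S_s^\circ)<\varepsilon_1|S_s^\circ|$. Every budget is one or the other. The budget $t$ is near. Every $s\ge(1+\varepsilon)t$ is far, because $m\le t$.

Part (i) is trivial if $t'\ge t/\varepsilon$. Otherwise $t'\le Kc$ is far, and $|S_t\cap S_{t'}|\le(\varepsilon_1+\delta)t'$.

For (ii), there is a near $s$ with $t\le s<\lceil(1+\varepsilon)t\rceil$ such that $s+1$ is far. All but $(\varepsilon_1+\delta)s$ nodes of $S_s$ lie within distance $2j$ of $S_t^\circ$. At most $(\varepsilon_1+\delta)(s+1)$ nodes of $S_{s+1}$ do. Thus
$$|S_s\cap S_{s+1}|\le(\varepsilon_1+\delta)(2s+1)\le\varepsilon s.\qquad∎$$

## III. Scale-Free Networks

This section proves Theorem 2. Constants now depend only on the law (1). We let $N\to\infty$ first and then take the pinned fraction $p$ small, with $\ell=\ln(1/p)$.

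### A. Expansion and Local Structure

A configuration model with bounded degrees, all at least three, w.h.p. has conductance bounded below by a positive constant [18, Lemma 5.3]. Apply this after splitting each node into nodes of degree 3, 4 or 5. Merging nodes cannot reduce conductance. By Cheeger's inequality, $L$ and the lazy random walk $P=(\mathrm{Id}+D^{-1}A)/2$ both have spectral gaps bounded below, where $D=\operatorname{diag}(d_v)$.

The network also converges locally in probability to a Galton–Watson tree whose root $o$ has degree law (1) and whose other degrees are size-biased [19, Ch. 4]. The mean degree converges, so the degrees are uniformly integrable.

By passing to subsequences, we may assume that all these properties hold almost surely. By compactness, it then suffices to treat an arbitrary sequence of budgets with $s/N\to p\in(0,p_0]$.

Put $\mathcal K_n=\frac12\sum_{i<n}P^iD^{-1}$, which is symmetric, positive definite and entrywise nonnegative. Write $\|w\|_B^2=w^\top Bw$. For every probability vector $w$,
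$$\big|\,\|w\|_{L^+}-\|w\|_{\mathcal K_n}\big|\le e^{-n/C}\|w\|_{L^+}+C\sqrt{n/N}.\tag{4}$$
To see this, let $\pi_v=d_v/\sum_ud_u$. The spectral gap gives $\|\pi\|_{L^+}^2\le C\sum_v(\pi_v-1/N)^2/d_v\le C/N$. Moreover,
$$\|w-\pi\|_{L^+}^2=\frac12\sum_{i\ge0}\Big(w^\top P^iD^{-1}w-\frac1{\sum_ud_u}\Big),$$
and the terms with $i\ge n$ form at most a fraction $e^{-n/C}$ of this sum. These two facts give (4).

Apply (4) to point masses. It shows that $\kappa_v$ converges, jointly with the neighborhood of $v$, to the conductance from the root to infinity,
$$\kappa_o=Y_1+\dots+Y_{d_o}.$$
The branch conductances $Y_i$ are independent, identically distributed, and independent of $d_o$. They lie in $[1/2,1)$, because each branch contains a binary tree. In the finite network, Cauchy–Schwarz gives $\kappa_v\le d_v(1-1/N)^{-2}$.

### B. The Upper Tail of the Conductance

Let $t=\inf\{x:\mathbb P(\kappa_o>x)\le p\}$ and $q=\mathbb E[d_o;\,d_o\ge t]$. We claim that there is $a>0$ such that, as $p\to0$,
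$$pt\le q\le p^a,\qquad\mathbb E[\kappa_o;\,\kappa_o\ge t-1]\le Cpt,\qquad\mathbb P\big(|\kappa_o-t|\le p^{a/6}t\big)=o(p).\tag{5}$$
The inequality $pt\le q$ holds because $\kappa_o\le d_o$.

If $k_{\rm cut}=\infty$, the law of large numbers and $1/2\le\kappa_o/d_o\le1$ give $\mathbb P(\kappa_o\ge x)\sim Cx^{1-\gamma}$. Also $q\asymp t^{2-\gamma}$. These imply (5).

If $k_{\rm cut}<\infty$, define $\theta>0$ by $\mathbb Ee^{\theta Y_1}=e^{1/k_{\rm cut}}$. Let $U$ be the renewal measure of the law of $Y_1$ tilted by $e^{\theta Y_1}$. Only degrees $k\asymp x$ can give a conductance near $x$. Hence, for large $x$ and intervals $B\subseteq[x-1,x+1]$,
$$\mathbb P(\kappa_o\in B)\asymp x^{-\gamma}e^{-\theta x}U(B).$$
Thus $\mathbb P(\kappa_o\ge x)\asymp x^{-\gamma}e^{-\theta x}$ and $t\sim\ell/\theta$, which gives the first two assertions of (5). The law of $Y_1$ is nonarithmetic, since its values accumulate at 1. Blackwell's theorem [20] states that $U([x,x+h])$ then converges to a constant times $h$. This gives the third assertion.

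### C. Proof of Theorem 2

Take $n=\lceil C\ell\rceil$, so that the exponential in (4) is at most $p$, and write $\mathcal K=\mathcal K_n$. Every set of size $s$ satisfies
$$\lambda(S)\le\frac{\sum_{v\in S}d_v}{N-s}\le C(pt+q)\le Cp^a.$$
Since $L^+\preceq\Gamma_\lambda\preceq(1+C\lambda)L^+$, Lemma 1 and (4) give
$$\frac1{N\lambda(S)}=\big(1+O(p^{a/3})\big)\min_w w^\top\mathcal Kw,\tag{6}$$
where $w$ ranges over probability vectors on $S$.

On nodes of bounded degree, (4) gives $\kappa_v\mathcal K_{vv}=1+O(p)+o(1)$. On all nodes, $1/\mathcal K_{vv}$ and $\kappa_v^2\mathcal K_{vv}$ are at most $Cnd_v$, so uniform integrability controls the remaining nodes. Dropping the off-diagonal entries in (6) therefore yields
$$N\lambda(S)\le(1+Cp^{a/3})\sum_{v\in S}\kappa_v+o(N).\tag{7}$$

For a matching lower bound, take $w_v\propto\kappa_v$ on $\mathcal T_s$. These nodes have $\kappa_v\ge t-o(1)$, and hence $d_v\ge t$ for large $N$. Call nodes of degree at least $t$ *hubs*. By local convergence,
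$$\limsup_N\frac1N\sum_{u\ne v\in\mathcal T_s}\kappa_u\kappa_v\mathcal K_{uv}\le Cn^2\,\mathbb E\Big[\mathbf1_{\{\kappa_o\ge t\}}\sum_{i\le d_o}h_i\Big].$$
Here $h_i$ is the probability that the lazy walk started at the $i$th child, and stopped at $o$, meets a hub within $n$ steps. One factor $n$ counts the terms of $\mathcal K$, and the other counts the departures from $o$.

Revealing degrees as the walk proceeds gives $\mathbb Eh_i\le Cnq$. The event $\kappa_o\ge t$ implies $\kappa_o-Y_i\ge t-1$, and the latter event is independent of $h_i$ given $d_o$. Since $d_o\le2\kappa_o$, (5) bounds the right side by $Cn^3q\,pt$.

Also $\sum_{v\in\mathcal T_s}\kappa_v\asymp ptN$. The off-diagonal terms thus have relative size $O(\ell^3p^a)$, and (6) gives
$$N\lambda(\mathcal T_s)\ge(1-Cp^{a/3})\sum_{v\in\mathcal T_s}\kappa_v.\tag{8}$$

Equations (7) and (8) prove the formula for the optimal value. For an optimal $S$ they also give
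$$\sum_{v\in\mathcal T_s}\kappa_v-\sum_{v\in S}\kappa_v\le Cp^{a/3}ptN.$$
Pair the nodes of $S\setminus\mathcal T_s$ with those of $\mathcal T_s\setminus S$. Each pair contributes a nonnegative amount to the left side. Consequently at most $Cp^{a/6}s$ nodes of $S\setminus\mathcal T_s$ have $\kappa_v<(1-p^{a/6})t$. By (5), only $o(p)N$ nodes outside $\mathcal T_s$ reach that level. Thus $|S\setminus\mathcal T_s|/s\to0$ as $p\to0$.

Finally let $k_{\rm cut}<\infty$. Strict Jensen gives $\theta\,\mathbb EY_1<1/k_{\rm cut}$. For a small constant $\xi>0$, the degree $k_1=(1+\xi)k_{\rm cut}\ell$ therefore satisfies
$$k_1\mathbb EY_1\le(1-\xi)t,\qquad\mathbb P(d_o>k_1)=o(p).$$
Choose $k_0$ with $p<\mathbb P(d_o\ge k_0)\le Cp$. For large $N$, the $s$ highest degrees are all at least $k_0$. By the law of large numbers,
$$\mathbb P(d_o\ge k_0,\ \kappa_o\ge t-1)=o(p).$$
So the highest-degree nodes include only a vanishing fraction of $\mathcal T_s$, and hence of $S$. ∎

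## IV. Discussion

The two theorems separate two effects. Each driver contributes its conductance to the rest of the network, and drivers also screen one another. Under the degree law (1), differences in conductance dominate and a fixed ranking emerges. In a regular network the limiting conductances all agree. Screening then decides the optimum through a collective fluctuation of the walk counts, and Proposition 3 shows that this fluctuation cannot be partly retained when the budget grows.

The annealed approximation misses both outcomes. On regular networks it predicts $\lambda(S)=ds/N$ for every set, which exceeds the optimum at small budgets by a factor close to $(d-1)/(d-2)$. On heterogeneous networks, the rule of [1] selects the highest degrees at small budgets. With an exponential cutoff, Theorem 2 shows that almost none of those nodes is an optimal driver.

Theorem 1 concerns the composition of optimal sets. Its tolerance has relative order $s/N$, so it does not imply that rankings lose a constant factor in $\lambda$. Theorem 2 excludes degrees one and two, and it does not reach the larger budgets at which whole low-degree layers are pinned in [1].

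## V. Conclusion and Future Work

Chaotic dependence is a property of true optimal pinning sets. On random regular networks of any fixed degree at least three, it occurs throughout the range of small budgets and includes almost complete replacement in a single step. On the scale-free networks (1), optimal sets at small pinned fractions are stable and follow information centrality.

It remains open how much degree variation is needed to suppress chaos, and what happens near the low-degree layer transitions. It would also be useful to know how many single-step reorganizations occur between budgets $t$ and $2t$.

## Appendix: Proofs of Propositions 2–4

### A. An Exploration Bound

For a node set $S$, let $F(S)$ consist of $S$ and all edges with an endpoint at distance less than $j$ from $S$. Given $F(S)$, the remaining half-edges are paired uniformly.

Suppose a subgraph $F$ with at most $Ccb^j$ nodes has been revealed. Let $\mathcal X$ be the set of unpaired half-edges at its nodes. These form generation 0, and each is its own *root*.

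In round $i=0,\dots,R_1/2-1$, process the still unpaired half-edges of generation $i$ in a fixed order, revealing their partners. There are two possibilities.

- The partner lies at a new node. The processed half-edge is then *fertile*. The other $b$ half-edges of the new node become its children, in generation $i+1$ and with the same root.
- The partner lies at a known node, so it has generation $i$ or $i+1$. This is a *collision*. It completes a walk of length $2i+1$ or $2i+2$ between the two roots.

Distinct collisions complete distinct walks.

For distinct $x,y\in\mathcal X$ and $1\le t\le R_1$, let $Z(x,y,t)$ count the walks of length $t$ that leave through $x$ and arrive through $y$.

**Lemma 2.** *Let $\theta(x,y,t)\ge0$ be symmetric in $x,y$, and put*
$$\alpha(x)=\sum_{y\ne x}\sum_t\big(1-e^{-\theta(x,y,t)}\big)\frac{b^{t-1}}{dN}.$$
*If $\alpha(x)\le b^{-3j/4}$ for all $x$, then*
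$$\mathbb E\Big[\exp\Big(-\sum_{\{x,y\},t}\theta Z\Big)\,\Big|\,F\Big]\le\exp\Big(-\frac12\sum_x\alpha(x)+\delta c\Big).$$

*Proof.* Let $\Theta$ be the sum of $\theta$ over collisions with distinct roots, so that $\Theta\le\sum\theta Z$. At each step, add up $(1-e^{-\theta})/(dN)$ over all such collisions that are possible at that step. Let $\Omega$ be the total over all steps. Since $1-z\le e^{-z}$, successive conditioning gives $\mathbb E[e^{\Omega-\Theta}\mid F]\le1$.

Let $f(x)b^{R_1/2}$ be the number of unpaired descendants of $x$ at the end, so $0\le f(x)\le1$. At least $f(x)b^{i+1}$ descendants of $x$ are unpaired at the end of round $i$.

Consider two fertile half-edges of that round with $k$ and $k'$ children surviving the round. They offered $1\ge kk'/b^2$ possible collision of length $2i+1$. They also offered at least $\min(k,k')\ge kk'/b$ possible collisions of length $2i+2$. Hence roots $x,y$ offered at least $f(x)f(y)b^{t-1}$ possible collisions of length $t$, and
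$$\Omega\ge\frac12\sum_x\alpha(x)-b^{-3j/4}\sum_x(1-f(x)).$$

Round $i$ has at most $Ccb^{j+i}$ steps. Each is a collision with conditional probability at most $Cb^jp^{0.1}$. Put $k_0=cb^{j/2}$. By the binomial tail bound, except with probability $R_1e^{-k_0}$, every round $i$ has at most $k_0b^i$ collisions.

A collision in round $i$ lowers $\sum_xf(x)$ by at most $2b^{-i}$. Outside the exceptional event, therefore, $\sum_x(1-f(x))\le R_1k_0$ and $\Omega\ge\frac12\sum_x\alpha(x)-\delta c$. The exceptional probability is absorbed in the bound because $\sum_x\alpha(x)\le Ccb^{j/4}$. ∎

### B. Proof of Proposition 2

Let $r_0$ be $\lceil1.2\log_b(1/p)\rceil$ or the next integer. Put $\mu=b^{r_0-1}/(dN)$, so that $c^2\mu\asymp cp^{-0.2}$.

**A uniform bound at length $r_0$.** Choose $n\le2c$ half-edges, and condition on the subgraph $F$ around their nodes. Suppose that it consists of $n$ disjoint trees. Each chosen half-edge has $b^j$ descendants in $\mathcal X$.

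Apply Lemma 2 with weight $\theta=b^{j/8}/(c\mu)\le p^{0.1}$ on walks of length $r_0-2j$ between descendants of different chosen half-edges. Here $\alpha(x)\le2b^{-7j/8}$. By Markov's inequality, the number of walks of length $r_0$ joining two different chosen half-edges is at least
$$\Big[\binom n2-b^{-j/16}c^2\Big]\mu,\tag{9}$$
except with probability $\exp(-cb^{j/16}+\delta c)$. There are at most $e^{Cc\ell}$ choices. So (9) holds for all choices with disjoint trees, and for both values of $r_0$, except with probability $e^{-c\ell}\le1/N$.

The expected number of nodes whose radius-$j$ ball contains a cycle is at most $Cb^{2j}$. Except with probability $N^{-1/9}$, there are at most $N^{1/8}$ such nodes. Fix a graph with both properties.

**Longer walks.** Let $S$ be separated and let $R_1<r\le R_2$. Write $r=r_0+2i$, so that $i\ge R_0/2$. Sample a half-edge by choosing uniformly a node of $S$, a walk of $i$ steps from it, and a half-edge that continues the walk. There are $sdb^i$ choices.

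At $i=R_0/2$, separation makes the resulting half-edges distinct. Each further step is doubly stochastic on half-edges. Thus, for every $i\ge R_0/2$, each half-edge is sampled with probability at most $Cp^{1/4}/c$.

Take $2c$ independent samples. Discard a sample if its node is within distance $2j$ of another sample, or if its radius-$j$ ball contains a cycle. This has probability at most
$$Cb^{2j}p^{1/4}+CN^{1/8}p^{1/4}/c\le\delta.$$
Apply (9) to the remaining samples and take expectations over the sampling. Two independent samples are joined on average by $2X_r(S)/(sdb^i)^2$ walks of length $r_0$, so this number is at least $(1-\delta)\mu$. Equivalently, $X_r(S)\ge(1-\delta)\nu_sn_r$. Summing over $r$ completes the proof. ∎

### C. Two Sets and the Proof of Proposition 3

Call $(S,S')$ an *$m$-pair* if $F=F(S\cup S')$ is a forest, each of its trees contains at most one node of each set, and exactly $m$ trees contain a node of both. This property is determined by $F$. Two separated sets form an $m$-pair with $m=m(S,S')$. In any $d$-regular graph, the number of $m$-pairs of sizes $s,s'$ is at most
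$$\binom Ns\binom sm(Cb^{2j})^m\binom N{s'-m}.\tag{10}$$

Put $x=m/s$, $x'=m/s'$ and
$$\Lambda_x(\beta)=(1-x^2)\Lambda(\beta)+\tfrac12x^2\Lambda(2\beta).$$

**Lemma 3.** *For an $m$-pair and $0<\beta,\beta'\le C\ell/p$,*
$$\mathbb E\big[e^{-\beta H(S)-\beta'H(S')}\mid F\big]\le\exp\big(-\nu_s\Lambda_x(\beta)-\nu_{s'}\Lambda_{x'}(\beta')+\delta c\big).\tag{11}$$
*For a single set,*
$$\mathbb E\big[e^{-\beta H(S)};\ S\text{ separated}\big]\le e^{-\nu_s\Lambda(\beta)+\delta c}.\tag{12}$$

*Proof.* Let $B\subseteq S$ and $B'\subseteq S'$ be the nodes in shared trees. By convexity, $e^{-\beta H(B)-\beta'H(B')}$ is at most a weighted average of $e^{-(\beta+\beta')H(B)}$ and $e^{-(\beta+\beta')H(B')}$. By symmetry, it suffices to treat the exponent
$$(\beta+\beta')H(B)+\beta[H(S)-H(B)]+\beta'[H(S')-H(B')].$$
Each pair of trees, including a tree paired with itself, now occurs in at most one term. That term specifies a coefficient $\beta_0$ and drivers $u,v$ in the two trees.

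For distinct unpaired half-edges $y,z$ of these trees, let $\rho_u(y),\rho_v(z)\in[j,3j]$ be the tree distances from the drivers to their nodes. A walk of length $t$ from $y$ to $z$ extends to a walk from $u$ to $v$ of length $r=\rho_u(y)+t+\rho_v(z)$. Different walks have different extensions. Set $\theta(y,z,t)=\beta_0b^{-r}$ if $r\le R_1$, and zero otherwise. Then $\alpha(y)\le Cb^{-j}\ell^2$ by (2), so Lemma 2 applies.

In each tree, $\sum_yb^{-\rho_u(y)}=d$, by induction on the size of the tree. Hence, for $6j<r\le R_1$, the sum of $b^{t-1}/(dN)$ over $y\ne z$ is $(1-O(b^{-j}))n_r/N$. The lengths $r\le6j$ account for only $\delta c$. It follows that
$$\frac12\sum_y\alpha(y)\ge\nu_m\Lambda(\beta+\beta')+(\nu_s-\nu_m)\Lambda(\beta)+(\nu_{s'}-\nu_m)\Lambda(\beta')-\delta c.$$
Concavity gives $2\Lambda(\beta+\beta')\ge\Lambda(2\beta)+\Lambda(2\beta')$, which proves (11). The same argument without $S'$ proves (12). ∎

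**Lemma 4.** *For an $m$-pair and $\beta,\beta'\asymp\ell/p$, the conditional probability that both $H(S)\le\nu_s\Lambda'(\beta)+\eta cp$ and $H(S')\le\nu_{s'}\Lambda'(\beta')+\eta cp$ is at most*
$$\exp\Big(-\frac{\nu_sI(\beta)}{1+x^2}-\frac{\nu_{s'}I(\beta')}{1+x'^2}+C\eta c\ell+\delta c\Big).$$

*Proof.* Choose $\tilde\beta\in[\beta/2,\beta]$ with $(1-x^2)\Lambda'(\tilde\beta)+x^2\Lambda'(2\tilde\beta)=\Lambda'(\beta)$. Then
$$\Lambda_x(\tilde\beta)-\tilde\beta\Lambda'(\beta)=(1-x^2)I(\tilde\beta)+\tfrac12x^2I(2\tilde\beta).$$

As a function of $-\Lambda'(\beta)$, the quantity $\sqrt{I(\beta)}$ has derivative $\beta/(2\sqrt{I(\beta)})$. This derivative increases, because $I(\beta)/\beta^2=\int_0^1t|\Lambda''(t\beta)|\,dt$ decreases. Convexity and Cauchy–Schwarz now give
$$I(\beta)\le\Big[(1-x^2)\sqrt{I(\tilde\beta)}+x^2\sqrt{I(2\tilde\beta)}\Big]^2\le(1+x^2)\Big[(1-x^2)I(\tilde\beta)+\tfrac12x^2I(2\tilde\beta)\Big].$$
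Choose $\tilde\beta'$ in the same way, and apply Markov's inequality with (11) at $\tilde\beta,\tilde\beta'$. ∎

*Proof of Proposition 3.* By (12) at $\beta_s$, a given set violates (a) with probability at most $\exp(-s\ell-\beta_s\eta cp+\delta c)$. There are at most $e^{s\ell+Cc}$ sets, and $\beta_scp\asymp c\ell$.

For (b), the count (10) is at most $\exp((s+s'-m)\ell+Cc\sqrt\ell)$. Multiply it by the bound of Lemma 4 at $\beta_s,\beta_{s'}$. Apart from the error terms, the coefficient of $\ell$ is
$$s+s'-m-\frac s{1+x^2}-\frac{s'}{1+x'^2}=-m\Big(1-\frac x{1+x^2}-\frac{x'}{1+x'^2}\Big)\le-\frac{m(1-x')^2}4.$$
For $\varepsilon\le x'\le1-\varepsilon$, this is at most $-\varepsilon^3s'/4$. It dominates the error terms when $\eta$ and $p_0$ are small.

In both parts, summing over the $O(c^3)$ choices of $s,s',m$ gives a failure probability $e^{-\Omega(c\ell)}\le N^{-\Omega(1)}$ at each scale. There are $O(\ln N)$ scales. ∎

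### D. Planting a Low-Energy Set

**Lemma 5.** *Let $S$ have admissible size $s$, let $\beta\asymp\ell/p$, and fix $\eta_1>0$. There is a function $W(S)\ge0$ of the graph with the following properties.*

*(a) $W(S)=0$ unless $S$ is separated and $|H(S)-\nu_s\Lambda'(\beta)|\le\eta_1cp$.*

*(b) $W(S)\le\exp(\nu_s\Lambda(\beta)-\beta H(S)+\delta c)$.*

*(c) $1-\delta\le\mathbb EW(S)\le1$ and $\mathbb E[W(S)T(S)]\le(1+\delta)T_s^*$.*

*Proof.* **The planted law.** Run the exploration from the nodes of $S$ with no edges revealed, but choose each partner with probability proportional to a weight. A partner at a new node has weight 1. A collision of length $r$ has weight $\omega_r=0$ if $r\le R_0$, and $\omega_r=e^{-\beta b^{-r}}$ otherwise. Complete the pairing uniformly, and call the resulting law $\mathbb Q$. Under $\mathbb Q$, the set $S$ is separated.

Let $H_0\le H(S)$ be the sum of $b^{-r}$ over all collisions. The exploration involves at most $CNp^{0.1}$ half-edges. It offers at most $s^2d^2b^{r-1}/2=dN\nu_sn_r$ possible collisions of length $r$. Hence the product over all steps of the average weight of an available partner is at least
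$$\exp\Big(-(1+Cp^{0.1})\nu_s\sum_{r\le R_1}n_r(1-\omega_r)\Big)\ge e^{-\nu_s\Lambda(\beta)-\delta c}.$$
Therefore
$$d\mathbb Q/d\mathbb P\le\exp(\nu_s\Lambda(\beta)-\beta H_0+\delta c).\tag{13}$$

**Walk counts under $\mathbb P$.** Call a walk with ends in $S$ *plain* if it meets $S$ only at its ends and has one of two forms. Either it is a path, or it follows a possibly empty path, goes once around a cycle, and returns along the path. We claim that, for $R_0<r\le R_2$,
$$\mathbb EX_r(S)\le(1+\delta)\nu_sn_r,\tag{14}$$
and that walks which are not plain contribute at most $\delta\nu_sn_r$.

Run a uniform walk from $u\in S$, revealing edges as needed. Say that it *collides* when a newly revealed edge leads to a visited node. By symmetry of the labels, it ends at a given $v\ne u$ with probability at most $1/(N-1)$. The probability that it does so after colliding or meeting another node of $S$ is at most $C(r^2/N+rp)/N$.

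To end at $u$, the walk must collide. Two collisions have probability $O(r^4/N^2)$. With one collision, it must follow revealed edges afterwards. If it repeats its cycle, it follows at least $r/2$ revealed edges, which has total probability $O(r^2b^{-r/2}/N)$. Otherwise, summing over the length $i$ of the initial path gives probability at most
$$\frac{b+\sum_{i\ge1}(b-1)b^{-i}}{dN-2r}=\frac{1+\delta}N.$$
A fraction $O(rp)$ of this comes from walks that meet another node of $S$. The claim follows.

**Walk counts under $\mathbb Q$.** Every prescribed partner is chosen with probability at most $\vartheta=(1+Cp^{0.1})/(dN)$. Let $\Pi$ be a set of at most $R_2$ prescribed pairs of half-edges. Consider the indicator that $\Pi$ is still possible, multiplied by $\vartheta$ for each of its unrevealed pairs. This is a supermartingale, so
$$\mathbb Q(\Pi\subseteq G)\le\vartheta^{|\Pi|}\le(1+\delta)\mathbb P(\Pi\subseteq G).$$
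Thus both parts of the claim hold under $\mathbb Q$. In particular, $\mathbb E_{\mathbb Q}T(S)\le(1+\delta)T_s^*$.

Suppose we also require that some step reaches a node of $\Pi$ through an edge outside $\Pi$. Summing over the steps multiplies the bound by at most $CNp^{0.1}\cdot C\ell\vartheta\le\delta$. If no such step occurs, a plain walk of length at most $R_1$ is explored from both ends, and its weight is recorded in $H_0$. Hence
$$\mathbb E_{\mathbb Q}[H(S)-H_0]\le\delta cp.$$
By Markov's inequality, an event $\mathcal A=\{\beta(H(S)-H_0)\le\delta c\}$ has $\mathbb Q$-probability at least $1-\delta$.

**The energy window.** For $|\zeta|\le\beta/2$, equations (13), (12) and (2) give
$$\mathbb E_{\mathbb Q}[e^{\zeta H(S)};\mathcal A]\le e^{\nu_s(\Lambda(\beta)-\Lambda(\beta-\zeta))+\delta c}\le e^{\zeta\nu_s\Lambda'(\beta)+C\nu_s\zeta^2/\beta+\delta c}.$$
Take $\zeta=\pm\eta_1\beta/C$ with $C$ large. The probability under $\mathbb Q$ that $\mathcal A$ holds and the window in (a) fails is at most $e^{-\Omega(\eta_1^2c\ell)}\le\delta$.

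Define $W(S)$ as $d\mathbb Q/d\mathbb P$ on the intersection of $\mathcal A$ with that window, and zero elsewhere. ∎

Fix $\eta\in(0,1/2)$, and choose $\beta$ with $\nu_sI(\beta)=(1-\eta)s\ell$. By (2), $\nu_s\Lambda'(\beta)\le H_s^*+C\eta cp$. Let $\overline W$ be the average of $W(S)$ over all sets of size $s$.

**Lemma 6.** *If $\eta_1\le\eta$ is small enough, then $\mathbb E\overline W^2\le e^{\delta c}$.*

*Proof.* We show that every $m$-pair satisfies
$$\mathbb E[W(S)W(S')\mid F]\le e^{(1-\eta/2)m\ell+\delta c}.\tag{15}$$
We have $2\Lambda(\beta)-\Lambda(2\beta)=\sum_rn_r(1-e^{-\beta b^{-r}})^2\le C\beta$. Lemma 5(b) and (11) therefore give the bound $e^{Cxm\ell+\delta c}$. This proves (15) when $x$ is below a suitable constant $x_0>0$.

For $x\ge x_0$, Lemma 5(a) and (b) give $W\le\exp(\nu_sI(\beta)+C\eta_1c\ell)$. With Lemma 4, the logarithm of the left side of (15) is at most
$$\frac{2x^2}{1+x^2}(1-\eta)s\ell+C\eta_1c\ell\le(1-\eta)m\ell+C\eta_1c\ell.$$
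This proves (15) for small $\eta_1$. Now (10) yields
$$\mathbb E\overline W^2\le e^{\delta c}\sum_m\binom sm\big(Cb^{2j}p^{\eta/2}\big)^m\le e^{\delta c}.\qquad∎$$

### E. Concentration and the Proof of Proposition 4

For large budgets, Lemma 6 gives only a small probability of success. To amplify it, put $\tau=p\ell^4$ and
$$Y=\min_{|S|\le s}\big[E(S)+\tau(s-|S|)\big]\in[0,\tau s].$$

**Lemma 7.** *If $c\ge\ell^{16}$ and $N$ is large, then $\operatorname{Var}Y\le Ccp^2\ell^{12}$ and, for fixed $\eta>0$,*
$$\mathbb P(Y\le\mathbb EY-\eta cp)\le\exp\big(-\eta c/(2\ell^{13})\big).$$

*Proof.* For half-edges $x,y$ with partners $x',y'$, let $G^{xy}$ be the graph in which the edges $xx',yy'$ are replaced by $xy,x'y'$. It equals $G$ if $y\in\{x,x'\}$. Put
$$V=\frac1N\sum_{x,y}\big(Y(G^{xy})-Y(G)\big)_+^2.$$
Random transpositions on $n$ letters have modified log-Sobolev constant and spectral gap of order $1/n$ [16]. Applied to the permutation that generates the pairing, these inequalities give, for $\zeta\ge0$,
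$$\operatorname{Ent}(e^{-\zeta Y})\le C\zeta^2\,\mathbb E[Ve^{-\zeta Y}],\qquad\operatorname{Var}Y\le C\,\mathbb EV.\tag{16}$$

**Closed walks.** Write $\bar A_r=A_r/n_r$. Run $c$ independent walks of length $r\ge1$ from uniform nodes, revealing edges as needed. A walk can close only if it starts at a visited node or reveals an edge to one. Given the earlier walks, this has probability at most $Ccr^2/N$. Hence $\mathbb E(\operatorname{tr}\bar A_r)^c\le(Ccr^2)^c$. The event
$$\mathcal E=\{\operatorname{tr}\bar A_r\le Cc\ell^2\text{ for }1\le r\le R_2+1\}$$
therefore fails with probability at most $C\ell e^{-c}$.

**The minimizing set.** Let $S$ attain $Y$, so that $E(S)\le\tau s$. Put $\Phi=\sum_{r=0}^{R_2}\bar A_r$. We claim that
$$\sum_{u\ne v\in S}\Phi^2(u,v)\le C\ell^2\tau c.\tag{17}$$
As on the regular tree, $\bar A_i\bar A_{i'}$ is a convex combination of the $\bar A_r$ with $r\le i+i'$. It thus suffices to show that $\mathbf1_S^\top\bar A_r\mathbf1_S\le C\tau c$ for $1\le r\le2R_2$.

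For $r\le R_2$, this quantity is at most $2E(S)$. For $r>R_2$, put $h=R_2/2$. Cutting a walk into three pieces gives $\bar A_r\le C\bar A_h\bar A_{r-2h}\bar A_h$ entrywise. Since $\|\bar A_{r-2h}\|\le1$,
$$\mathbf1_S^\top\bar A_r\mathbf1_S\le C\,\mathbf1_S^\top\bar A_h^2\mathbf1_S\le C\big(s/n_h+2E(S)\big)\le C\tau c.$$
This proves (17).

**One switching.** Let $\Delta_u$ be the total weight $\sum b^{-r}$ of the walks in $G^{xy}$ from $u\in S$ to $S$ that have length $r\le R_2$ and use a new edge. Deleting the nodes with $\Delta_u>\tau$ gives
$$Y(G^{xy})-Y(G)\le\sum_{u\in S}\min(\tau,\Delta_u).$$
There are four symmetric choices for the first crossing of a new edge. Consider a crossing from $x$ to $y$, and identify half-edges with their nodes in matrix entries.

After the crossing, the walk follows old edges until it ends in $S$ or leaves through one of $x,x',y,y'$. If it leaves through $y$ or $y'$, the intervening segment gives a closed walk at $y$ in $G$, after adding the edge $y'y$ in the second case. All continuations beyond a second crossing have total weight at most $C\ell$. These walks therefore contribute at most $C\ell\,\Phi(u,x)\chi(x,y)$ to $\Delta_u$, where
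$$\chi(x,y)=(\Phi\mathbf1_S)(y)+\Phi(y,x)+\Phi(y,x')+\sum_{r=1}^{R_2+1}\bar A_r(y,y).$$

Always $\chi\le C\ell$. On $\mathcal E$ we also have $N^{-1}\sum_y\chi(x,y)\le Cp\ell^3$. Moreover,
$$\Big(\sum_{u\in S}\min(\tau,C\ell\Phi(u,x)\chi)\Big)^2\le C\tau\ell\chi\,(\Phi\mathbf1_S)(x)+C\ell^2\chi^2\sum_{u\ne v\in S}\Phi(u,x)\Phi(v,x).$$
Sum over $y$ and then over $x$, and use (17). On $\mathcal E$ this gives $V\le Cp\ell^8\tau c=Ccp^2\ell^{12}$.

**Conclusion.** Off $\mathcal E$ we use $V\le CN(\tau s)^2$. For $\zeta\le1/(p\ell^{13})$ we have $\mathbb Ee^{-\zeta Y}\ge e^{-c/2}$. The assumption $c\ge\ell^{16}$ implies $c\ge(\ln N)^2$ for large $N$, so the complement of $\mathcal E$ contributes negligibly to (16). This gives the variance bound, and also
$$\operatorname{Ent}(e^{-\zeta Y})\le C\zeta^2cp^2\ell^{12}\,\mathbb Ee^{-\zeta Y}.$$
Integrating in $\zeta$ (Herbst's argument [17]) yields $\ln\mathbb Ee^{-\zeta(Y-\mathbb EY)}\le C\zeta^2cp^2\ell^{12}$. Apply Markov's inequality at $\zeta=1/(p\ell^{13})$. ∎

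*Proof of Proposition 4.* It suffices to obtain the bound with $C\eta$ in place of $\eta$. Every set with $W(S)>0$ has $H(S)\le H_s^*+C\eta cp$.

**Scales $c<\ell^{16}$.** Here $\delta c$ is itself of the form $\delta$. By Lemmas 5 and 6 and Chebyshev's inequality, $|\overline W-1|\le\delta$ with probability at least $1-\delta$.

Let $\widetilde W\ge0$ be the average of $W(S)T(S)/T_s^*$. Proposition 2 gives $\widetilde W\ge1-\delta$ with probability at least $1-\delta$, while $\mathbb E\widetilde W\le1+\delta$. Hence $\mathbb E(\widetilde W-1)_+\le\delta$, and so $\widetilde W\le(1+\delta)\overline W$ with probability at least $1-\delta$.

On this event, some set with $W(S)>0$ has $T(S)\le(1+\delta)T_s^*$, as required. There are only $(\ln N)^{O(1)}$ such scales and sizes, and each fails with probability $e^{-\Omega(\sqrt{\ln N})}$.

**Scales $c\ge\ell^{16}$.** Keep in $\overline W$ only the sets with $T(S)\le(1+\ell^{-2})T_s^*$. By Lemma 5(c) and Markov's inequality, the remaining average has mean at least $\ell^{-2}/3$. Lemma 6 and Cauchy–Schwarz give
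$$\mathbb P(Y\le E_s^*+C\eta cp)\ge\ell^{-5}e^{-\delta c}.$$
This exceeds the lower-tail bound of Lemma 7, so $\mathbb EY\le E_s^*+C\eta cp$. By the variance bound, $Y\le E_s^*+C\eta cp$ except with probability $C\ell^{12}/(\eta^2c)$.

Apply this with $K+1$ in place of $K$, on a grid of $O(\ell^2)$ sizes. Choose the grid so that each originally admissible size $s_1$ has a grid point $s$ with $c/\ell^2\le s-s_1\le3c/\ell^2$. Over all grids and scales, the failure probabilities sum to $o(1)$.

For the grid point $s$, the minimizer of $Y$ has at least $s-Y/\tau\ge s-Cc/\ell^3\ge s_1$ nodes. Energy does not increase on passing to subsets, and $E_s^*-E_{s_1}^*=O(cp/\ell)$. Any subset of size $s_1$ therefore has energy at most $E_{s_1}^*+C\eta cp$. ∎
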